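# Learning Weakly Monotone Problems on Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In many optimization problems, a decision rule must be chosen from samples of $n$ independent inputs. Guo, Huang, Tang and Zhang (COLT 2021) showed that $\tilde O(n/\epsilon^2)$ samples suffice for an $\epsilon$-optimal rule, on any domain, if the problem is *strongly* monotone. They left open the case of *weak* monotonicity, where only the optimal value must increase with the input distributions. We show that their theorem fails in this case: there is a weakly monotone problem on $[0,1]^6$ that no learner solves with a bounded number of samples. On a domain of size $k$, we prove a lower bound of $\Omega(\ln k/\ln\ln k)$ samples, which for fixed $n\ge6$ and small fixed $\epsilon$ is tight up to the factor $\ln\ln k$. We also show that this cost is only a burn-in. Every weakly monotone problem can be learned from $\tilde O(n/\epsilon^2)+\mathrm{poly}(n,\ln k)$ samples, where the first term does not depend on $k$, even logarithmically, and the second does not depend on $\epsilon$.

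## 1 Introduction

A seller designing an auction, an employer deciding when to stop interviewing, and an airline reserving seats across fare classes all optimize against independent inputs that they know only through data. The candidate rules can be very complex. Yet these problems share a simple feature: better inputs cannot lower the best achievable reward.

Guo et al. (2021) developed a theory of generalization for such problems that makes no reference to the complexity of the rules. If each of the $n$ inputs takes $k$ values, then $O(nk/\epsilon^2)$ samples suffice for every problem, and this is tight. The factor $k$ disappears under *strong monotonicity*, which requires the optimal rule for one distribution to keep its reward on every stochastically larger distribution. The feature described above is the less demanding *weak monotonicity*, and Guo et al. note that their techniques do not cover it. The distinction matters. For instance, optimal revenue is monotone in single-parameter auctions, but strong monotonicity fails beyond matroid constraints (Chen et al., 2022).

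There are two tasks to consider. The first is to estimate the optimal value, which monotonicity reduces to estimating distribution functions one coordinate at a time. The second is to find a rule that attains this value. Here the difficulty is that an optimal rule may oscillate at scales far below the resolution of the data.

Our main observation is that weak monotonicity limits these oscillations from one side. No rule can beat the optimal value on any product distribution, so a nearly optimal rule cannot gain much when its inputs are lowered. This makes the cost of fine-scale structure a lower-order term. It does not remove the cost, because a rule can still lose heavily on a sparse set of inputs.

This paper has three results. First, every weakly monotone problem on $[k]^n$ can be learned from $\tilde O(n/\epsilon^2)+n^{13}\ln^8k$ samples (Theorem 5.1). To our knowledge, the best earlier bound was the generic $O(nk/\epsilon^2)$. Second, some weakly monotone problems with six inputs need $\Omega(\ln k/\ln\ln k)$ samples at constant accuracy (Theorem 6.3). This bound is information-theoretic: the learner knows the whole problem and has unlimited computation. Third, on a continuous domain, weak monotonicity does not imply learnability at all (Corollary 6.4), although the optimal value remains easy to estimate.

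## 2 Related Work

**Learning on product distributions.** Strong monotonicity originates in auction theory (Devanur et al., 2016). Guo et al. (2019) used it to settle the sample complexity of revenue maximization under matroid constraints. Guo et al. (2021), the closest work to ours, extended the argument to all strongly monotone classes and showed that $n/\epsilon^2$ is optimal up to logarithms. Chen et al. (2022) and Teng and Wang (2025) treat particular problems that are not strongly monotone by proving approximate versions of that property. Our lower bound shows that such domain-free guarantees need more than a monotone optimal value.

**Online learning under monotonicity.** Agarwal et al. (2023) obtain regret $\tilde O(n\sqrt{kT}+nk)$ over $T$ rounds for weakly monotone probing problems. For continuous inputs they impose additional structure on the objective and the policies. Zhuo and Nagarajan (2026) obtain $\tilde O(\sqrt{nT})$ regret under strong monotonicity, or when the policies returned by the optimization oracle are themselves monotone. See also Hu and Ghuge (2026), and Harada et al. (2026) for non-monotone problems. These papers address partial feedback, whereas we work with complete samples.

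**Techniques.** Monotonicity is used to pass coordinate-wise confidence bounds to an optimal value by Guo et al. (2019, 2021) for distributions, and by Pardeshi et al. (2026) for means. Proposition 4.1 is a version of the Hellinger argument of Guo et al. Our algorithm uses coordinate-by-coordinate hybrids, as in Cai and Daskalakis (2017), and exponential weights with projections (Herbster and Warmuth, 2001). Our lower bound represents a convex function by its tangents, as for proper scoring rules (Savage, 1971). It also uses the small discrepancy of random matrices (Chor and Goldreich, 1988) and a discrete form of the classical mass distribution principle.

## 3 Problem setup

Let $\mathcal X$ be either $[k]=\{1,\dots,k\}$ with $k\ge2$, or $[0,1]$. A problem is a class $\mathcal H$ of measurable *hypotheses* $h:\mathcal X^n\to[0,1]$. For a product distribution $P=(P_1,\dots,P_n)$, write
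$$h(P)=\mathbb E_{X\sim P}\,h(X),\qquad \mathrm{OPT}(P)=\sup_{h\in\mathcal H}h(P).$$
A point in place of a marginal denotes a point mass. We write $P\preceq Q$ if the distribution functions satisfy $F_{P_i}\ge F_{Q_i}$ for every $i$. The two notions of monotonicity are as follows.

- **(W)** *Weak monotonicity:* if $P\preceq Q$, then $\mathrm{OPT}(Q)\ge\mathrm{OPT}(P)$.
- **(S)** *Strong monotonicity:* if $P\preceq Q$ and $h_P$ is the optimal hypothesis for $P$, then $h_P(Q)\ge\mathrm{OPT}(P)$.

We assume only (W). A learner knows $\mathcal H$, receives independent samples from an unknown product distribution $D$, and outputs some $h\in\mathcal H$, possibly at random. It *$\epsilon$-learns* $\mathcal H$ if, for every $D$, we have $h(D)\ge\mathrm{OPT}(D)-\epsilon$ with probability at least $2/3$. Repetition and validation raise the confidence to $1-\delta$ at the cost of a factor $O(\ln(1/\delta))$.

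Throughout, $\epsilon\le1/2$, and $C,c>0$ are absolute constants that may change from line to line. In our bounds, $\tilde O$ hides powers of $\ln(n/\epsilon)$ and nothing that depends on $k$. We write $\langle f,P\rangle=\sum_xf(x)P(x)$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

## 4 Confidence Bounds Using Monotonicity

We begin with the optimal value. For distributions $P,Q$ on $\mathcal X$, define
$$\theta_P(x)=\arcsin\sqrt{F_P(x)},\qquad d(P,Q)=\sup_x|\theta_P(x)-\theta_Q(x)|.$$
Let $P^{\downarrow r}$ be the distribution on $\mathcal X$ with $\theta_{P^{\downarrow r}}=\min\{\theta_P+r,\pi/2\}$. Let $\zeta(r)=r^2\ln(e/r)$ for $r\in(0,1]$.

**Proposition 4.1.**

(a) We have $H^2(P,P^{\downarrow r})\le C\zeta(r)$. If $d(P,Q)\le r$, then $P^{\downarrow r}\preceq Q$.

(b) Under (W), product distributions with $d(P_i,Q_i)\le r$ for all $i$ satisfy $|\mathrm{OPT}(P)-\mathrm{OPT}(Q)|\le C\sqrt{n\zeta(r)}$.

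The distance $d$ is controlled by standard concentration.

**Proposition 4.2.** Say that $b\in[0,1]$ is *$r$-close* to $a\in[0,1]$ if $|a-b|\le r\sqrt{a(1-a)}+r^2$.

(a) Given at least $Cr^{-2}\ln(2/(r\delta))$ samples from a distribution on $\mathbb R$, with probability at least $1-\delta$ the empirical mass of every interval is $r$-close to its true mass.

(b) If $b$ is $r$-close to $a$, then $|\sqrt a-\sqrt b|\le2r$ and $|\arcsin\sqrt a-\arcsin\sqrt b|\le5r$.

Thus, on either domain, $\tilde O(n/\epsilon^2)$ samples estimate $\mathrm{OPT}(D)$ to within $\epsilon$: evaluate $\mathrm{OPT}$ at the product of the empirical marginals.

To find a good hypothesis we need information about individual members of $\mathcal H$. For $f:[k]\to[0,1]$, let $f^\uparrow(x)=\max_{y\le x}f(y)$. We call the nonnegative function $f^\uparrow-f$ the *deficit* of $f$.

**Proposition 4.3.** Assume (W) on $[k]^n$. Let $h\in\mathcal H$, let $Q$ be a product distribution, and let $f(x)=h(Q_{<i},x,Q_{>i})$. Then
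$$\langle f^\uparrow-f,\;Q_i\rangle\le\mathrm{OPT}(Q)-h(Q).$$

The three propositions are proved in Appendix A.1.

## 5 Learning on Finite Domains

### 5.1 Algorithm Using Stratification

The algorithm maintains a pessimistic product model $E$ and takes a nearly optimal hypothesis for it. Pessimism takes care of the increasing part of each marginal of the hypothesis. The model then moves mass toward the deficits, which makes them costly for later hypotheses.

We estimate deficits from blocks of $s$ points per coordinate. An ordinary block can raise the optimal value by order $s^{-1/2}$. A block with one point from each of $s$ quantile intervals raises it by at most $n/s$. Proposition 4.3 converts this saving into a smaller second moment for the estimates.

Set
$$\Lambda=\ln\frac{2k}\epsilon,\qquad s=\Big\lceil n\min\{\epsilon^{-1},\Lambda^{1/3}\epsilon^{-2/3}\}\Big\rceil,\qquad T=\Big\lceil\frac{n^2\Lambda}\epsilon\Big\rceil .$$
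Define $r\in(0,1]$ by
$$\zeta(r)=10^{-4}\min\Big\{\frac{\epsilon^2}n,\frac\epsilon{ns}\Big\}.\tag{1}$$
Let $N_0$ be the least multiple of $s$ that suffices in Proposition 4.2(a) with $\delta=\epsilon/n$. To break ties, give each observed value $x$ the *position* $x-U$, with a fresh uniform $U\in[0,1)$.

**Algorithm 1.**

1. *Strata.* Draw $N_0$ samples, with empirical marginals $\hat D_i$. For each $i$, cut $(0,k]$ into $s$ intervals, called strata, each containing $N_0/s$ of the observed positions. Let
$$\mathcal K_i=\{P:d(P,\hat D_i)\le10r\},\qquad\Pi_i(Q)=\arg\min_{P\in\mathcal K_i}\mathrm{KL}(P\Vert Q).$$
2. *Blocks.* Draw $4sT$ new samples. If some stratum receives fewer than $T$ points, output any hypothesis. Otherwise, for $t\le T$, take the $t$-th point in each stratum of coordinate $i$, and let $B_i^t$ be the empirical distribution of these $s$ values.
3. *Updates.* Set $P_i^1=\Pi_i(\text{uniform})$. For $t=1,\dots,T$:
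   - Set $E_i^t=(P_i^t)^{\downarrow20r}$ for each $i$, and choose $h^t\in\mathcal H$ with $h^t(E^t)\ge\mathrm{OPT}(E^t)-\epsilon$.
   - Let $\hat g_i^t$ be the deficit of $\hat f_i^t(x)=h^t(B^t_{<i},x,E^t_{>i})$.
   - Set $P_i^{t+1}=\Pi_i(Q)$, where $Q(x)\propto P_i^t(x)\exp(\hat g_i^t(x)/n)$.
4. *Output* a uniformly random one of $h^1,\dots,h^T$.

Each $\mathcal K_i$ is a polytope of distributions on $[k]$, since it is given by upper and lower bounds on a distribution function.

### 5.2 Results Using Reflection

**Theorem 5.1.** Let $\mathcal H$ be weakly monotone on $[k]^n$. For every product distribution $D$, the output $h$ of Algorithm 1 satisfies $\mathbb E[\mathrm{OPT}(D)-h(D)]\le C\epsilon$. The algorithm uses
$$\tilde O\left(\frac n{\epsilon^2}+n^3\min\left\{\frac{\ln k}{\epsilon^2},\frac{\ln^{4/3}k}{\epsilon^{5/3}}\right\}\right)$$
samples. In particular, $\mathcal H$ can be $\epsilon$-learned from $\tilde O(n/\epsilon^2)+n^{13}\ln^8k$ samples, and from $O(\ln k)$ samples when $n$ and $\epsilon$ are fixed.

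The proof is in Appendix A.2. The blocks are unbiased for the distribution $D'$ that gives all strata equal weight, so we first prove the guarantee for $D'$. To transfer it, we reflect $D$ through $D'$ in each coordinate. A hypothesis that did much worse on $D$ than on $D'$ would beat the optimal value at the reflected distribution.

The leading term is optimal up to logarithms even under (S) (Guo et al., 2021). We next show that the dependence on $k$ cannot be removed.

## 6 Lower Bound Using Random Graphs

The hard class must have an exactly monotone optimal value on *all* product distributions. We arrange this by fixing the value first, as a sum of convex monotone functions. Each hypothesis is a tangent to this sum, minus a penalty that vanishes at the point of tangency. The optimal value is unchanged as long as the curvature dominates the negative part of the penalty.

Let $k=2^L$ be sufficiently large, and put
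$$\ell=\ln k,\qquad\tau_0=10^5k^{-8/9},\qquad\nu(a)=\Vert a\Vert_2+\sqrt{\tau_0}\,\Vert a\Vert_1\quad(a\in\mathbb R^k).$$
For $0\le j\le L$, let $\mathcal I_j$ be the partition of $[k]$ into intervals of length $2^j$. Call a distribution $\mu$ *spread* if $\mu(I)\le5(|I|/k)^{19/20}$ for all of these intervals.

**Proposition 6.1.** There is a convex, $\preceq$-monotone function $\phi$ from distributions on $[k]$ to $[0,2]$ whose tangents
$$\phi_E(P)=\phi(E)+\langle\nabla\phi(E),P-E\rangle$$
take values in $[-2,4]$. Moreover, each distribution $E$ has a set $G(E)\subseteq[k]$ such that:

(a) $E(x)\le\tau_0$ for all $x\in G(E)$;

(b) $\phi(P)-\phi_E(P)\ge(c/\ell)\,\nu\big((P-E)\mathbf 1_{G(E)}\big)^{5/2}$ for all $P$;

(c) $\mu(G(E))\ge0.99$ for every spread $\mu$.

The penalty comes from a sparse graph. Put $p=\ell^{-8}$ and $M=\lfloor\ell/(320\ln\ell)\rfloor$, so that $p^M\ge k^{-1/40}$. For a set $Y$ of vertices on one side of a bipartite graph, let $\Gamma(Y)$ be their common neighborhood.

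**Proposition 6.2.** There is a bipartite graph with both sides $[k]$ and the following properties. Let $A$ be the matrix equal to $1-p$ on edges and $-p$ elsewhere.

(a) $|a^\top Ab|\le C\ell\,(\Vert a\Vert_1\Vert b\Vert_2+\Vert a\Vert_2\Vert b\Vert_1)$ for all $a,b\in\mathbb R^k$.

(b) For every set $Y$ of at most $M$ vertices on either side, $|\Gamma(Y)|=(1\pm k^{-1/4})p^{|Y|}k$, and the uniform distribution on $\Gamma(Y)$ is spread.

These propositions are proved in Appendices A.3 and A.4.

We can now define the class. For a product distribution $E$ on $[k]^6$, write $G_i=G(E_i)$ and $e_i=E_i\mathbf 1_{G_i}$. For $i\in\{1,3,5\}$, let
$$Z_i(P)=(P_i\mathbf 1_{G_i})^\top A\,(P_{i+1}\mathbf 1_{G_{i+1}})-e_i^\top Ae_{i+1}.$$
Define
$$h_E(P)=\frac1{50}\Big(20+\sum_{i=1}^6\phi_{E_i}(P_i)-Z_1(P)Z_3(P)Z_5(P)\Big).\tag{2}$$
The right side is affine in each $P_i$. Its values at point masses therefore define a function $h_E$ on $[k]^6$ whose expectation under $P$ is (2). Let $\mathcal H_k$ be the class of all $h_E$.

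**Theorem 6.3.** The class $\mathcal H_k$ takes values in $[0,1]$ and is weakly monotone, with
$$\mathrm{OPT}(P)=\frac1{50}\Big(20+\sum_{i=1}^6\phi(P_i)\Big).$$
For every learner that uses at most $M/300$ samples, there is a product distribution on which its output is more than $10^{-3}$ from optimal with probability at least $4/5$. Consequently, for all $n\ge6$ and all large $k$, some weakly monotone class on $[k]^n$ needs $\Omega(\ln k/\ln\ln k)$ samples to be $10^{-3}$-learned.

The proof is in Appendix A.5. The hard distributions are supported on complete bipartite subgraphs. To avoid the penalty, the learner must exclude their vertices from the sets $G_i$, and a short sample does not locate enough of them.

**Corollary 6.4.** There is a weakly monotone class on $[0,1]^6$ that cannot be $(10^{-3}/2)$-learned from any fixed number of samples.

This is proved in Appendix A.6. By Section 4, the optimal value of the same class can be estimated to within any $\epsilon$ from $\tilde O(1/\epsilon^2)$ samples.

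## 7 Discussion

**Direct extensions.** Corollary 6.4 concerns learners that output a member of $\mathcal H$. Suppose instead that inputs may be rounded down before a hypothesis is applied. Then every weakly monotone problem on $[0,1]^n$ becomes learnable.

To see this, choose $r$ with $n\zeta(r)\le c\epsilon^2$, and draw $\tilde O(n/\epsilon^2)$ samples so that Proposition 4.2(a) holds in every coordinate. Round each later input down to the nearest observed value, or to $0$. An interval with no observed value has mass at most $4r^2$, so rounding moves each marginal by at most $10r$ in the distance $d$. It therefore loses $O(\epsilon)$ in optimal value. Theorem 5.1 on the resulting grid needs $\tilde O(n/\epsilon^2+n^3/\epsilon^{5/3})$ samples.

**Future work.** We have not determined the burn-in exactly. For fixed $n\ge6$ and $\epsilon\le10^{-3}$, our bounds differ by a factor $\ln\ln k$. We do not expect the exponents in $n^{13}\ln^8k$ to be tight. We also have not found the least dimension in which learnability can fail. Finally, Theorem 5.1 is a statistical guarantee: it uses $T$ nearly exact optimizations over $\mathcal H$, and we make no claim about their running time.

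## A Proofs

### A.1 Proofs of Propositions 4.1–4.3

**Proposition 4.1.** The domination in (a) follows from the definitions. For the Hellinger bound, let $\Theta$ have density $\varrho(\theta)=\sin2\theta$ on $[0,\pi/2]$, so that its distribution function is $\sin^2\theta$. For $\theta\le\pi/2$, put $q(\theta)=\min\{x\in\mathcal X:\theta_P(x)\ge\theta\}$. Then $q(\Theta)\sim P$ and $q(\Theta-r)\sim P^{\downarrow r}$. By data processing,
$$H^2(P,P^{\downarrow r})\le\int_{\mathbb R}\Big(\sqrt{\varrho(\theta+r)}-\sqrt{\varrho(\theta)}\Big)^2d\theta .$$
Points within $2r$ of $\{0,\pi/2\}$ contribute $O(r^2)$, because both densities are $O(r)$ there. At a point of $[0,\pi/2]$ at distance $t\ge2r$ from the nearer endpoint, the bound $|(\sqrt\varrho)'|\le1/\sqrt\varrho$ makes the integrand $O(r^2/t)$. Elsewhere the integrand vanishes. Integration proves (a).

For (b), let $P^{\downarrow r}$ be the product of the $P_i^{\downarrow r}$. Total variation is at most $H$, and $H^2$ is subadditive over products. Hence
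$$\mathrm{OPT}(Q)\ge\mathrm{OPT}(P^{\downarrow r})\ge\mathrm{OPT}(P)-C\sqrt{n\zeta(r)}.$$
Exchanging $P$ and $Q$ gives the other direction. ∎

**Proposition 4.2.** For (a), the quantile transform reduces to the uniform distribution on $[0,1]$. Apply Bernstein's inequality and a union bound to the $O(r^{-4})$ intervals with endpoints on a grid of mesh $cr^2$. With probability at least $1-\delta$, their empirical masses are all $(r/2)$-close to their lengths. Every interval lies between two grid intervals whose lengths differ from its own by at most $2cr^2$. For small $c$, this proves (a).

For (b), if $\sqrt a\ge r$, then $|\sqrt a-\sqrt b|\le|a-b|/\sqrt a\le2r$. Otherwise $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}\le2r$. The same holds for $1-a$ and $1-b$. The unit vectors $(\sqrt a,\sqrt{1-a})$ and $(\sqrt b,\sqrt{1-b})$ are thus within distance $2\sqrt2r$, and the angle between them is at most $\pi\sqrt2r\le5r$. ∎

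**Proposition 4.3.** For each $x$, choose $y(x)\le x$ with $f(y(x))=f^\uparrow(x)$. The image $Q_i'$ of $Q_i$ under this map satisfies $Q_i'\preceq Q_i$. Therefore
$$\langle f^\uparrow,Q_i\rangle=h(Q_{<i},Q_i',Q_{>i})\le\mathrm{OPT}(Q_{<i},Q_i',Q_{>i})\le\mathrm{OPT}(Q).$$
Subtract $\langle f,Q_i\rangle=h(Q)$. ∎

### A.2 Proof of Theorem 5.1

**Step 1: the strata.** With probability at least $1-\epsilon$, Proposition 4.2(a) holds for the positions of the first $N_0$ samples in every coordinate. Condition on such an outcome.

Let $w_{i,j}$ be the true probability of stratum $j$ in coordinate $i$. Let $D_{i,j}$ be the law of the value, given that its position lies in this stratum. Then $D_i=\sum_jw_{i,j}D_{i,j}$. Define
$$D_i'=\frac1s\sum_{j=1}^sD_{i,j},\qquad R_i=2D_i'-D_i .$$
Each stratum has empirical mass $1/s$, so $|\sqrt{w_{i,j}}-1/\sqrt s|\le2r$. By (1), $r\sqrt s\le1/100$. It follows that
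$$|sw_{i,j}-1|\le5r\sqrt s\le1/2.\tag{3}$$
In particular, $R_i$ is a probability distribution.

We claim that $F_{D_i'}$ is everywhere $r$-close to $F_{D_i}$. It suffices to check this for the corresponding laws of positions. At the endpoints of a stratum, $F_{D_i'}$ equals the empirical distribution function, so the claim holds there. Within a stratum, $F_{D_i'}-F_{D_i}$ is an affine function of $F_{D_i}$, while the permitted error is a concave function of $F_{D_i}$. This proves the claim.

Consequently $F_{R_i}$ is $2r$-close to $F_{D_i}$, and
$$d(\hat D_i,D_i)\le5r,\qquad d(D_i',D_i)\le5r,\qquad d(R_i,D_i)\le10r .$$
Thus $D_i'\in\mathcal K_i$ and $d(P_i^t,D_i')\le20r$. This gives $E^t\preceq D'$ and $d(E_i^t,D_i')\le40r$. By Proposition 4.1(b) and (1),
$$|\mathrm{OPT}(Q)-\mathrm{OPT}(D')|\le C\epsilon\qquad\text{for }Q\in\{D,R,E^1,\dots,E^T\}.\tag{4}$$

**Step 2: the blocks.** By (3), each stratum receives at least $2T$ new points in expectation. Since $ns\le2T$, a Chernoff bound shows that the algorithm stops early with probability at most $2Te^{-T/4}\le C\epsilon$. Condition on the stratum labels of all new points, and assume that it does not stop. The values in the blocks are then independent with laws $D_{i,j}$. In particular, $\mathbb EB_i^t=D_i'$.

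Every value from stratum $j$ is at most every value from stratum $j+1$. Hence
$$B_i^t\preceq\frac1s\Big(\sum_{j\ge2}D_{i,j}+\delta_k\Big),$$
where $\delta_k$ is the point mass at $k$. The right side is within total variation $1/s$ of $D_i'$. Together with $E^t\preceq D'$ and (W), this gives
$$\mathrm{OPT}(B^t_{<i},E^t_{\ge i})\le\mathrm{OPT}(D')+n/s.\tag{5}$$

**Step 3: the deficits.** For $0\le i\le n$, define the hybrid gap
$$u_i^t=\mathrm{OPT}(D')-h^t(D'_{\le i},E^t_{>i}).$$
It is nonnegative by (W), and $u_0^t\le C\epsilon$ by (4).

Fix $t$ and $i\ge1$, and suppress these indices where convenient. Let $\mathbb E_t$ denote expectation over block $t$ given the earlier blocks, which determine $h^t$ and $E^t$. Put $f(x)=h^t(D'_{<i},x,E_{>i})$, and let $g$ be its deficit. Independence across coordinates gives $\mathbb E_t\hat f=f$. Since $\hat f^\uparrow$ is nondecreasing and $E_i\preceq D_i'$,
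$$u_i-u_{i-1}=\mathbb E_t\langle\hat f,E_i-D_i'\rangle\le\mathbb E_t\langle\hat g,D_i'-E_i\rangle.\tag{6}$$

Apply Proposition 4.3 at $(D'_{<i},E_{\ge i})$ and at $(B_{<i},E_{\ge i})$. Using (W) for the first and (5) for the second, we obtain
$$\langle g,E_i\rangle\le u_{i-1},\qquad\mathbb E_t\langle\hat g,E_i\rangle\le u_{i-1}+n/s.\tag{7}$$

For each $x$, the value $\hat f(x)$ depends on at most $ns$ independent points, each of which can change it by at most $1/s$. McDiarmid's inequality and a union bound give $\Vert\hat f-f\Vert_\infty\le\sqrt{n\Lambda/s}$, except with probability at most $2ke^{-2\Lambda}\le\epsilon$.

Put $\xi=\min\{1,2\sqrt{n\Lambda/s}\}$. Outside the exceptional event we have $\hat g\le g+\xi$. Since $0\le\hat g\le1$, this implies $\hat g^2\le g+\xi\hat g$. The choice of $s$ ensures $\xi n/s\le2\epsilon$. By (7),
$$\mathbb E_t\langle\hat g^2,E_i\rangle\le\epsilon+u_{i-1}+\xi(u_{i-1}+n/s)\le2u_{i-1}+3\epsilon.\tag{8}$$

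**Step 4: the updates.** Since $\mathcal K_i$ is closed, convex and contains $D_i'$, the Pythagorean inequality (Csiszár, 1975) gives $\mathrm{KL}(D_i'\Vert\Pi_i(Q))\le\mathrm{KL}(D_i'\Vert Q)$. In particular, $\mathrm{KL}(D_i'\Vert P_i^1)\le\ln k$. Using $e^y\le1+y+y^2$ on $[0,1]$,
$$\begin{aligned}\mathrm{KL}(D_i'\Vert P_i^t)-\mathrm{KL}(D_i'\Vert P_i^{t+1})&\ge\frac1n\langle\hat g,D_i'\rangle-\ln\langle e^{\hat g/n},P_i^t\rangle\\&\ge\frac1n\langle\hat g,D_i'-P_i^t\rangle-\frac1{n^2}\langle\hat g^2,P_i^t\rangle .\end{aligned}$$

We now replace $P_i^t$ by $E_i^t$. Let $\sigma_t^2=\langle\hat g^2,E_i^t\rangle$ and $\kappa=H(P_i^t,E_i^t)$. Proposition 4.1(a), (1) and $s\ge n$ give $\kappa^2\le C\epsilon/n^2$. The triangle inequality gives $\langle\hat g^2,P_i^t\rangle\le(\sigma_t+\kappa)^2$. Cauchy–Schwarz then gives
$$\langle\hat g,P_i^t-E_i^t\rangle\le(2\sigma_t+\kappa)\kappa\le\sigma_t^2/n+2n\kappa^2 .$$
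Summing over $t$,
$$\sum_{t=1}^T\langle\hat g_i^t,D_i'-E_i^t\rangle\le n\ln k+\frac3n\sum_{t=1}^T\sigma_t^2+\frac{CT\epsilon}n.\tag{9}$$

Let $\bar u_i=\frac1T\sum_t\mathbb Eu_i^t$. Combining (6), (8) and (9) with $n\ln k/T\le\epsilon/n$ yields
$$\bar u_i\le(1+6/n)\,\bar u_{i-1}+C\epsilon/n .$$
Therefore $\bar u_n\le e^6(\bar u_0+C\epsilon)$. That is, the output satisfies
$$\mathbb E[\mathrm{OPT}(D')-h(D')]\le C\epsilon.\tag{10}$$

**Step 5: reflection.** By (3), we can write $D_i=(1+z_i)D_i'$ and $R_i=(1-z_i)D_i'$. Here $|z_i|\le5r\sqrt s$, and $z_i$ has mean zero under $D_i'$. Put $\chi=25nsr^2$, which is at most $\epsilon$ by (1).

The signed measure $(D+R)/2-D'$ on $[k]^n$ has density $\sum_S\prod_{i\in S}z_i(x_i)$ with respect to $D'$, where $S$ ranges over the nonempty subsets of $[n]$ of even size. These summands are orthogonal in $L^2(D')$. The squared norm of their sum is thus at most $\cosh\chi-1\le\chi^2$. Hence every $h\in\mathcal H$ satisfies
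$$h(D)\ge2h(D')-h(R)-2\epsilon\ge2h(D')-\mathrm{OPT}(R)-2\epsilon .$$
By (4) and (10), $\mathbb E[\mathrm{OPT}(D)-h(D)]\le C\epsilon$. The events excluded in Steps 1 and 2 add at most $C\epsilon$.

**Step 6: the sample size.** Since $s\le2n/\epsilon$, we have $\ln(1/r)=O(\ln(n/\epsilon))$. Thus $N_0=\tilde O(n/\epsilon^2+ns/\epsilon)$, and $N_0+4sT$ has the stated order. Markov's inequality and a rescaling of $\epsilon$ give an $\epsilon$-learner.

Finally, let $K$ denote the factor hidden by $\tilde O$. The weighted AM–GM inequality gives
$$K\,\frac{n^3\ln^{4/3}k}{\epsilon^{5/3}}=\Big(K^{6/5}\frac n{\epsilon^2}\Big)^{5/6}\big(n^{13}\ln^8k\big)^{1/6}\le K^{6/5}\frac n{\epsilon^2}+n^{13}\ln^8k .\qquad∎$$

### A.3 Proof of Proposition 6.1

**The function.** Put $B=10^5$ and
$$\tau_j=B(2^j/k)^{8/9},\qquad\lambda=\frac1{2B^{9/8}(L+1)},\qquad\rho_j(z)=\int_0^z\min\{y,\tau_j\}\,dy .$$
For $I\in\mathcal I_j$, let $\psi_I(x)=\max\{0,1-2^{-j}\mathrm{dist}(x,I)\}$. This function equals $1$ on $I$, and for $j=0$ it is the indicator of a point. At each level, a step from $x$ to $x+1$ lies on at most one rising ramp and one falling ramp. We have
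$$\sum_{I\in\mathcal I_j}\psi_I(x)\le3,\qquad\sum_{I\in\mathcal I_j}|\psi_I(x+1)-\psi_I(x)|\le2^{1-j}.\tag{11}$$
Define the convex, differentiable function
$$\phi(P)=\sum_x\frac xkP(x)+\lambda\sum_{j=0}^L\tau_j^{1/8}\sum_{I\in\mathcal I_j}\rho_j(\langle\psi_I,P\rangle).$$

By (11), consecutive coordinates of the gradient of the second term differ by at most $\lambda\sum_j\tau_j^{9/8}2^{1-j}=1/k$. So $\nabla\phi(P)$ is a nondecreasing function of $x$, with increments at most $2/k$. If $P\preceq Q$, convexity gives
$$\phi(Q)\ge\phi(P)+\langle\nabla\phi(P),Q-P\rangle\ge\phi(P).$$
Since $\rho_j(z)\le\tau_jz$, the second term of $\phi$ is at most $3\lambda\sum_j\tau_j^{9/8}\le1$. Thus $\phi\in[0,2]$ and $\phi_E\in[-2,4]$.

**Parts (a) and (c).** Call $I\in\mathcal I_j$ *heavy* if $\langle\psi_I,E\rangle>\tau_j/2$. Let $G(E)$ be the set of points that lie in no heavy interval. The level $j=0$ gives (a).

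By (11), at most $6/\tau_j$ intervals of level $j$ are heavy. For a spread $\mu$, the complement of $G(E)$ therefore has mass at most
$$\sum_{j=0}^L\frac{30}B\Big(\frac{2^j}k\Big)^{19/20-8/9}\le\frac{30}{B\,(1-2^{-11/180})}<0.01 .$$

**Part (b).** Let $\beta_j(z,y)=\rho_j(z)-\rho_j(y)-\rho_j'(y)(z-y)\ge0$. Then
$$\phi(P)-\phi_E(P)=\lambda\sum_j\sum_{I\in\mathcal I_j}\tau_j^{1/8}\beta_j\big(\langle\psi_I,P\rangle,\langle\psi_I,E\rangle\big).\tag{12}$$
For $z\ge0$ and $0\le y\le\tau_j/2$, we have
$$\beta_j(z,y)\ge\tfrac14|z-y|\min\{|z-y|,\tau_j\}.\tag{13}$$
Indeed, if $z\le\tau_j$, the left side is $(z-y)^2/2$. If $z>\tau_j$, it is $\int_y^z(\min\{v,\tau_j\}-y)\,dv$. The integrand is concave, so the integral is at least $(z-y)(\tau_j-y)/2$.

Put $a=(P-E)\mathbf 1_{G(E)}$, so that $\Vert a\Vert_1\le2$ and $a_x\ge-\tau_0$. We assign each $x\in G(E)$ to one interval in (12) that contains it. Such an interval is not heavy, so (13) applies.

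- If $|a_x|\le\tau_0$, assign $x$ to $\{x\}$. That summand is at least $\tau_0^{1/8}a_x^2/4$.
- Otherwise, choose $j$ with $\tau_j<a_x\le\tau_{j+1}\le2\tau_j$, and assign $x$ to its interval $I\in\mathcal I_j$. Let $m>\tau_j$ be the sum of $a_x$ over the points assigned to $I$. Then $\langle\psi_I,P-E\rangle\ge m-\tau_j/2\ge m/2$. The summand of $I$ is thus at least $\tau_j^{9/8}m/16$. This is at least $\frac1{35}\sum a_x^{17/8}$, summed over the same points.

It follows that
$$\phi(P)-\phi_E(P)\ge\frac{\lambda S}{35},\qquad S=\sum_xa_x^2\max\{|a_x|,\tau_0\}^{1/8}.$$
Hölder's inequality gives $\Vert a\Vert_2^2\le\Vert a\Vert_1^{1/9}S^{8/9}$. As $\Vert a\Vert_2\le\Vert a\Vert_1\le2$, we get $\Vert a\Vert_2^{5/2}\le CS$. Also, since $1/k=(\tau_0/B)^{9/8}$,
$$S\ge\frac{\tau_0^{1/8}\Vert a\Vert_1^2}k=B^{-9/8}\tau_0^{5/4}\Vert a\Vert_1^2\ge c\big(\sqrt{\tau_0}\,\Vert a\Vert_1\big)^{5/2}.$$
Hence $S\ge c\,\nu(a)^{5/2}$. Since $\lambda\ge c/\ell$, this proves (b). ∎

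### A.4 Proof of Proposition 6.2

Include each edge independently with probability $p$. We show that both parts hold with probability $1-o(1)$.

**Part (a).** For nonempty sets $S,S'$, Hoeffding's inequality gives
$$|\mathbf 1_S^\top A\mathbf 1_{S'}|\le\sqrt{\ell\,|S||S'|(|S|+|S'|)}\le\sqrt\ell\,\Big(|S|\sqrt{|S'|}+\sqrt{|S|}\,|S'|\Big),$$
except with probability at most $2k^{-2(|S|+|S'|)}$. These probabilities sum to $o(1)$.

Write a nonnegative vector as $a=\int_0^\infty\mathbf 1_{\{a>t\}}\,dt$. We have $\int|\{a>t\}|\,dt=\Vert a\Vert_1$. With $a_{(1)}\ge a_{(2)}\ge\cdots$ its sorted entries, we also have
$$\int\sqrt{|\{a>t\}|}\,dt=\sum_ma_{(m)}\big(\sqrt m-\sqrt{m-1}\big)\le\sqrt{1+\ell}\,\Vert a\Vert_2 .$$
Integrating the bound for sets proves (a) for nonnegative vectors. Splitting into positive and negative parts proves it in general.

**Part (b).** For fixed $Y$ and $I$, the count $|\Gamma(Y)\cap I|$ is binomial with mean $p^{|Y|}|I|$. Also $p^{|Y|}k\ge k^{39/40}$. By Chernoff bounds, each of the statements
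$$|\Gamma(Y)|=(1\pm k^{-1/4})p^{|Y|}k,\qquad|\Gamma(Y)\cap I|\le2p^{|Y|}|I|+\ell^3$$
fails with probability at most $e^{-c\ell^3}$. There are $e^{O(\ell^2)}$ pairs $(Y,I)$, so with probability $1-o(1)$ all the statements hold. In that case
$$\frac{|\Gamma(Y)\cap I|}{|\Gamma(Y)|}\le\frac{4|I|}k+2\ell^3k^{-39/40}\le5\Big(\frac{|I|}k\Big)^{19/20}.\qquad∎$$

### A.5 Proof of Theorem 6.3

**Range.** By Proposition 6.1(a), $\Vert e_i\Vert_1\le1$ and $\Vert e_i\Vert_2\le\sqrt{\tau_0}$. Proposition 6.2(a) then gives
$$|e_i^\top Ae_{i+1}|\le C\ell\sqrt{\tau_0}\le p\tag{14}$$
for large $k$. The entries of $A$ lie in $[-p,1-p]$, so $-2p\le Z_i(P)\le1$. Together with $\phi_{E_i}\in[-2,4]$, this shows that $h_E\in[0,1]$.

**The optimal value.** Fix $E$ and $P$. Let $a_i=(P_i-E_i)\mathbf 1_{G_i}$ and $v=\max_i\nu(a_i)$. For odd $i$,
$$Z_i(P)=a_i^\top Aa_{i+1}+a_i^\top Ae_{i+1}+e_i^\top Aa_{i+1}.$$
Since $\Vert a_i\Vert_1\le2$, Proposition 6.2(a) gives $|Z_i(P)|\le C\ell v$.

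If $Z_1Z_3Z_5$ is negative, then at least one factor is negative. That factor has absolute value at most $\min\{2p,C\ell v\}\le C\sqrt{p\ell v}$. In all cases, therefore,
$$-Z_1Z_3Z_5\le C\sqrt p\,(\ell v)^{5/2}=C\ell^{-3/2}v^{5/2}\le\sum_{i=1}^6\big(\phi(P_i)-\phi_{E_i}(P_i)\big).$$
The last step uses Proposition 6.1(b) and holds for large $k$.

Thus $h_E(P)\le\frac1{50}(20+\sum_i\phi(P_i))$, with equality when $E=P$. This proves the formula for $\mathrm{OPT}$, and (W) follows from the monotonicity of $\phi$. Since $\phi\ge\phi_{E_i}$, we also have
$$\mathrm{OPT}(P)-h_E(P)\ge\tfrac1{50}Z_1(P)Z_3(P)Z_5(P).\tag{15}$$

**The hard distributions.** Choose distinct columns $y_1,\dots,y_M$ of $A$ uniformly at random, and let $Y$ be the set they form. Let $D_i$ be uniform on $Y$ for even $i$, and uniform on the rows $\Gamma(Y)$ for odd $i$. Suppose that the learner draws $N\le M/300$ samples and outputs $h_E$.

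For odd $i$, the distribution $D_i$ is spread. Hence $D_i(G_i)\ge0.99$, whatever the learner does.

For even $i$, generate the $3N$ observed columns by drawing independent uniform indices in $[M]$. Fix $b\in[M]$. With probability at least $1-3N/M\ge0.99$, the index $b$ is not drawn. Condition on such a sequence of indices, on all $y_{b'}$ with $b'\ne b$, on the $3N$ observed rows, and on the learner's randomness. This determines $E$.

Let $X$ be the set of observed rows, so $|X|\le M$. The conditional law of $y_b$ is supported on $\Gamma(X)\setminus\{y_{b'}:b'\ne b\}$, with weights proportional to $|\Gamma(Y)|^{-3N}$. By Proposition 6.2(b), these weights differ by a factor of at most
$$\Big(\frac{1+k^{-1/4}}{1-k^{-1/4}}\Big)^M=1+o(1).$$
The same proposition gives $M=o(|\Gamma(X)|)$. So the conditional law is pointwise at most twice the uniform distribution on $\Gamma(X)$, which is spread. By Proposition 6.1(c), the conditional probability that $y_b\notin G_i$ is at most $0.02$.

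Removing the conditioning and averaging over $b$ gives $\mathbb E[1-D_i(G_i)]\le0.03$. By Markov's inequality and a union bound, with probability at least $0.82$ we have $D_i(G_i)\ge1/2$ for all three even $i$.

Every row of $\Gamma(Y)$ is adjacent to every column of $Y$. On the event just described, (14) thus gives, for odd $i$,
$$Z_i(D)\ge(1-p)\,D_i(G_i)\,D_{i+1}(G_{i+1})-p\ge0.4 .$$
By (15), the output is at least $0.4^3/50>10^{-3}$ from optimal. This has probability at least $0.82$ on average over $Y$, and hence for some fixed $Y$.

For general $k$, compose each coordinate with $x\mapsto\min\{x,2^{\lfloor\log_2k\rfloor}\}$. For $n>6$, ignore the additional coordinates. Both operations preserve (W) and the lower bound. ∎

### A.6 Proof of Corollary 6.4

We place the classes $\mathcal H_{2^m}$, for all large $m$, on pairwise incomparable boxes. Let
$$J_{m,1}=[1-2^{1-m},\,1-2^{-m}),\qquad J_{m,i}=[2^{-m},\,2^{1-m})\quad(2\le i\le6).$$
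Let $q_m:[0,1]^6\to[2^m]^6$ act on coordinate $i$ by a nondecreasing map that takes $J_{m,i}$ onto $[2^m]$. Let $b_m(x)=\mathbf 1\{x_1\ge1-2^{1-m},\ x_2\ge2^{-m}\}$, and define
$$\mathcal H=\bigcup_m\Big\{\tfrac12b_m+\tfrac12\,h\circ q_m:\ h\in\mathcal H_{2^m}\Big\}.$$
The maps $b_m$ and $q_m$ are nondecreasing. Each class in the union therefore has a monotone optimal value, and so does $\mathcal H$.

Now embed the hard distributions for $\mathcal H_{2^m}$ in the box $\prod_iJ_{m,i}$, using one fixed preimage of each value in each coordinate. On this box, $b_m=1$ and $b_{m'}=0$ for all $m'\ne m$. The optimal value is at least $0.7$, whereas a hypothesis with index $m'\ne m$ earns at most $0.5$. A hypothesis with index $m$ has half the suboptimality of the corresponding member of $\mathcal H_{2^m}$.

A $(10^{-3}/2)$-learner for $\mathcal H$ thus gives a learner with the same sample size that achieves accuracy $10^{-3}$, with probability at least $2/3$, on all hard distributions for $\mathcal H_{2^m}$. By Appendix A.5, it needs $\Omega(m/\ln m)$ samples for every large $m$. No fixed sample size meets this requirement. ∎
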